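# A Phase Transition for Unique Insertion Error Patterns in Levenshtein's Reconstruction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiset model of Levenshtein's sequence reconstruction problem, a word of $\mathbb Z_q^n$ is sent through several channels, no two of which apply the same pattern of $t$ insertions. Let $N_q^m(n,t)+1$ be the least number of channels that always determines the word, and write $N_q^m(n,t)=(1-\Delta)q^t\binom{n+t}{t}$. For fixed $q$ and $\epsilon>0$, we determine $\Delta$ up to a factor $1+o(1)$ whenever $t\to\infty$ and $t\le n^{3/4-\epsilon}$. There is a phase transition at $t\asymp n^{2/3}$. Below it $\Delta\sim\sqrt{2q/(\pi t)}$, above it $\Delta\sim\pi^{-3/4}\sqrt n\,(q/t)^{5/4}$, and an explicit function describes the transition. In the whole range, two words of weight one form an asymptotically extremal pair. We also determine, up to a factor $O(\log n)$, the sample complexity of worst-case trace reconstruction from insertions of rate $\delta\le n^{-1/4-\epsilon}$, provided that $\delta n$ is large. It is $\max(\delta n,\delta^{5/2}n^{3/2})$.

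## I. Introduction

Levenshtein [1], [2] asked how many erroneous copies of a word are needed to recover it. The question arises in DNA-based storage, where reading returns many noisy copies of each strand. Levenshtein counted distinct output words. Junnila, Laihonen and Lehtilä [3] proposed counting distinct *error patterns*, so that repeated outputs also carry information. Together with Padavu Devaraj, they studied this model for insertions in [4].

We begin with notation. We write $[a,b]=\{a,\dots,b\}$. A *subword* of $\mathbf x$ is a word $\mathbf x_{[a,b]}=x_a\cdots x_b$, and $\mathbf x_{>a}$ is the suffix following $x_a$. A *run* is a maximal constant subword. An *insertion vector* of weight $t$ is a list of $n+1$ words over $\mathbb Z_q$ of total length $t$, which are placed in the $n+1$ gaps of $\mathbf x\in\mathbb Z_q^n$. There are $M_q(n,t)=q^t\binom{n+t}t$ such vectors, and their outputs form the multiset $M_t(\mathbf x)$. In an intersection of two multisets, each word has the smaller of its two multiplicities.

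**Definition 1** ([3], [4])**.** In the *multiset model*, the channels apply pairwise different insertion vectors of weight $t$ to $\mathbf x\in\mathbb Z_q^n$, and the decoder receives the multiset of outputs. The least number of channels that always determines $\mathbf x$ is $N_q^m(n,t)+1$, where
$$N_q^m(n,t)=\max_{\mathbf x\ne\mathbf x'}|M_t(\mathbf x)\cap M_t(\mathbf x')|.$$
A pair attaining the maximum is *extremal*.

**Theorem 2** ([4])**.** *We have $N_q^m(n,1)=\lceil (n+2)/2\rceil$.*

The paper [4] also classifies the extremal pairs for $t=1$ and settles the case $n=1$. For general $n$ and $t$, it gives a recursive upper bound and a lower bound, the latter being at most $M_q(n,t)/q$. Its authors ask for better bounds. They also note an apparent pattern in the extremal pairs computed for small parameters, where two neighbouring words of weight one appear as $t$ grows. We denote these words by
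$$\mathbf a=0^k10^{k'},\qquad \mathbf a'=0^{k+1}10^{k'-1},\qquad k=\lfloor n/2\rfloor-1,\quad k'=\lceil n/2\rceil .$$

We address both points when the number of insertions grows. Put
$$\Delta_t(\mathbf x,\mathbf x')=1-\frac{|M_t(\mathbf x)\cap M_t(\mathbf x')|}{M_q(n,t)},\qquad \Delta_q(n,t)=1-\frac{N_q^m(n,t)}{M_q(n,t)}.$$
Let $\varphi$ be the standard normal density and $\Pi_\lambda$ a Poisson process of intensity $\lambda$ on $\mathbb R$. Define
$$\Psi(\lambda)=\frac1\lambda\,\mathbb E\Big|\sum_{\xi\in\Pi_\lambda}\varphi'(\xi)\Big|.$$

**Theorem 3.** *Fix $q\ge2$ and $\epsilon>0$. As $t\to\infty$, uniformly over all $n$ with $t\le n^{3/4-\epsilon}$,*
$$\Delta_q(n,t)\sim\Delta_t(\mathbf a,\mathbf a')\sim\sqrt{\frac qt}\;\Psi\!\left(\frac{(t/q)^{3/2}}{2n}\right).$$
*In particular, within this range,*
$$\Delta_q(n,t)\sim\begin{cases}\sqrt{2q/(\pi t)}&\text{if } t/n^{2/3}\to0,\\[2pt] \pi^{-3/4}\sqrt n\,(q/t)^{5/4}&\text{if } t/n^{2/3}\to\infty.\end{cases}$$

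The threshold can be seen from $\mathbf a$. The position of its symbol $1$ in the output fluctuates over about $\sqrt t$ places, and these places contain about $t^{3/2}/n$ insertions. Above $n^{2/3}$, the original $1$ is therefore hidden among inserted ones. The main work is to show that no other pair is harder to distinguish.

The proof also applies to *trace reconstruction* [5], where independent outputs of a random channel are received. The insertion channel of rate $\delta$ is defined in Section II.

**Theorem 4.** *Fix $q\ge2$ and $\epsilon>0$. Let the insertion rate $\delta\le n^{-1/4-\epsilon}$ be known, let $\delta n$ be sufficiently large, and put $N_0=\max(\delta n,\delta^{5/2}n^{3/2})$. To reconstruct every $\mathbf x\in\mathbb Z_q^n$ with probability at least $2/3$, $\Omega(N_0)$ traces are necessary and $O(N_0\log n)$ are sufficient. Distinguishing two given words takes $\Theta(N_0)$ traces in the worst case.*

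The closest earlier results mostly concern deletions. Chen, De, Lee, Servedio and Sinha [6] reconstruct from $O(n^{4/3})$ traces at deletion rate $n^{-1/3-\epsilon}$, and they explain why their alignment method stops at $n^{-1/3}$. Polynomially many traces suffice at every deletion rate $n^{-\epsilon}$ [7], with no claim of optimality. At constant deletion rates, the sample complexity is at most quasipolynomial [8] and is not polynomial [9]. Insertions at a constant rate are treated in [10]. We know of no earlier determination of the exponent at rates above $n^{-1/3}$.

We borrow several ideas from this literature. The division of a word into *deserts* and non-repetitive parts is from [6]. Signed estimators that undo a channel locally appear in [11], [12]. The use of an aperiodic subword at the first difference is due to Robson [13] and Chase [14]. Hiding a defect in the noise underlies the lower bounds of [15], [16]. Our main new tool is Lemma 12, which isolates the end of a desert even when many insertions fall in the window where this end may lie.

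Section II contains the basic tools. In Section III, we show that words which are hard to distinguish differ only in the lengths of long runs. Section IV analyses such pairs and completes the proof of Theorem 3, and Section V proves Theorem 4. We conclude in Section VI.

## II. Basics

### A. The Random Insertion Channel

The channel of rate $\delta$ works in independent steps. With probability $\delta$, a step is an *insertion* and outputs a uniform symbol of $\mathbb Z_q$. Otherwise, it is a *copy* and outputs the next input symbol. We continue each input $\mathbf x\in\mathbb Z_q^n$ with distinct new symbols $x_{n+i}=\#_i$, so the output $\mathbf y$ is infinite. Its part before $\#_1$ is the *trace*. The remaining part is independent of the trace and of $\mathbf x$, and can be simulated.

A *test* is a possibly randomized function of the output with values in the unit interval. Its *advantage* for two inputs is the absolute difference of its two expectations. The largest advantage is the total variation distance, denoted by $d(\mathbf x,\mathbf x')$. Put
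$$\tau=\delta n,\qquad \sigma=\tfrac12\sqrt{\tau/q},\qquad \lambda=\delta\sigma/q,\qquad \gamma=\max(1,\delta\sqrt\tau).$$
We fix $\epsilon\in(0,1/6)$ and work along an arbitrary sequence of parameters satisfying
$$\tau\to\infty,\qquad \delta\le\tau^{-1/3-\epsilon}.\tag{1}$$
The inequality follows from $\tau\le n^{3/4-\epsilon}$. All statements below are for sufficiently large $\tau$. The random counterpart of Theorem 3 is proved in Section IV.

**Theorem 5.** *Under (1), $\min_{\mathbf x\ne\mathbf x'}d(\mathbf x,\mathbf x')\sim d(\mathbf a,\mathbf a')\sim\Psi(\lambda)/(2\sigma)$.*

The function $\Psi$ enters through the next lemma. Let $\eta_u$, $u\in\mathbb Z$, be independent geometric variables on $\{0,1,\dots\}$ with mean $\rho=(\delta/q)/(1-\delta+\delta/q)$. Note that $\rho\sigma\sim\lambda$. For a summable sequence $c$, put $\|c\|_*=\mathbb E|\sum_uc_u(\eta_u/\rho-1)|$.

**Lemma 6.** *(a) The function $\Psi$ is continuous and $0<\Psi<\sqrt{2/\pi}$. Moreover, $\Psi(\lambda)\to\sqrt{2/\pi}$ as $\lambda\to0$, and $\Psi(\lambda)\sim\pi^{-3/4}(2\lambda)^{-1/2}$ as $\lambda\to\infty$.*

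*(b) Let $c_u=\sigma^{-2}f_\tau((u-u_0)/\sigma)$, where $u_0$ is real, $f_\tau\to\varphi'$ uniformly on compact sets, and $|f_\tau(\xi)|=O(\exp(-|\xi|))$ uniformly. Then $\|c\|_*\sim\Psi(\lambda)/\sigma$.*

*Proof.* The proof is given in the Appendix. ∎

In particular, $\Psi(\lambda)/\sigma\asymp(\gamma\tau)^{-1/2}$. We call quantities of size $O(\tau^{-3})$ *negligible*.

*Proof of Theorem 3, assuming Theorem 5.* The quantity $\Delta_t(\mathbf x,\mathbf x')$ is the total variation distance between the outputs under a uniform insertion vector of weight $t$. One further uniform insertion gives the output under a uniform vector of weight $t+1$. Hence $\Delta_t$ is non-increasing in $t$.

The number $T$ of insertions in a trace is determined by its length, and its law does not depend on $\mathbf x$. Given $T$, the insertion vector is uniform. Thus $d=\mathbb E\Delta_T$. Choose rates $\delta_\pm$ with $\mathbb ET=t\pm t^{2/3}$, and let $d_\pm$ be the corresponding distances. By Bernstein's inequality, every pair satisfies
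$$d_+-O(t^{-3})\le\Delta_t\le d_-+O(t^{-3}).\tag{2}$$
Both rates have $\tau\sim t$ and satisfy (1) with $\epsilon/2$. The claim now follows from Theorem 5 and Lemma 6(a). ∎

We use the following integer parameters:
$$\ell=\lceil\ln\tau\rceil,\quad V=\lceil\sqrt\tau\rceil\ell,\quad W=8V,\quad L=\Big\lceil\frac{\sqrt\tau}{\gamma\ell}\Big\rceil,\quad \mu=\lceil\gamma\rceil\ell^4,\quad R=\lceil\gamma^{1/2}\tau^{1/4}\rceil\ell^2 .$$
Since $\delta\le\gamma/\sqrt\tau$ and $\gamma\le\tau^{1/6-\epsilon}$, we have
$$\begin{gathered}\delta V=O(\gamma\ell),\quad V/L=O(\gamma\ell^2),\quad \delta L=O(1/\ell),\quad n\delta^2\le R^2/\ell^4,\quad \delta\mu\le\tau^{-1/6},\\ \max\big(\delta\mu^2,\ \delta R,\ \mu/L,\ \mu/R,\ \mu R/\sqrt\tau\big)=O(\tau^{-\epsilon}).\end{gathered}\tag{3}$$

By Bernstein's inequality, each of the following statements fails with probability $\exp(-\Omega(\ell^2))$.

- In $O(n)$ given steps or gaps, the number of insertions, or of insertions of a given symbol, is within $V/4$ of its mean.
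- In $O(V)$ given steps or gaps, there are at most $\mu$ insertions.

### B. Protected Steps and Periods

To *protect* a finite set $C$ of steps means to force these steps to be copies. We write $\mathbb E^C$ for the resulting expectation. For $S\subseteq C$, let $\mathbf y^S$ have fresh uniform symbols at the positions in $S$, and the symbols of $\mathbf y$, in order, at the other positions.

**Lemma 7.** *For every input and every bounded function $G$,*
$$\mathbb E^CG(\mathbf y)=(1-\delta)^{-|C|}\sum_{S\subseteq C}(-\delta)^{|S|}\,\mathbb EG(\mathbf y^S).$$

*Proof.* The expectation of $G$ is an affine function $f$ of the insertion probability of any single step, so $f(0)=(f(\delta)-\delta f(1))/(1-\delta)$. Apply this identity to each step in $C$. The word $\mathbf y^S$ is distributed as the output when the steps in $S$ have insertion probability one. ∎

If $\delta|C|=o(1)$, the absolute values of the coefficients sum to $1+o(1)$. A test for the protected channel then yields a test for the ordinary channel with at least one third of its advantage.

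A word $\mathbf v$ has *period* $p$ if $v_i=v_{i+p}$ whenever both symbols exist.

**Observation 8.**

1. If $\mathbf v$ has period $p$ and its extension $\mathbf va$ by one symbol does not, then every period of $\mathbf va$ exceeds $|\mathbf v|-p$.
2. Two occurrences of a word are at least its least period apart.
3. If a word has least period $p$, then so does each of its subwords of length at least $2p$.

*Proof.* Let $r=|\mathbf v|+1$. A period $p'\le|\mathbf v|-p$ of $\mathbf va$ would give $a=v_{r-p'}=v_{r-p'-p}=v_{r-p}$, which proves 1). Claim 2) is immediate. Claim 3) follows from the theorem of Fine and Wilf [17]: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. ∎

## III. The Structure of Hard Word Pairs

**Definition 9.** Two words are *similar* if their decompositions into runs are $b_1^{r_1}\cdots b_h^{r_h}$ and $b_1^{r'_1}\cdots b_h^{r'_h}$, and the following hold for every $i$:

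- either $r_i=r_i'$ or $r_i,r_i'\ge W$;
- the *shift* $\sum_{j\le i}(r'_j-r_j)$ of the $i$th run has absolute value at most $\tau^{1/4}$.

In this section, we show that words which are not similar are at distance at least $1/(\mu R)$. By (3), this is much larger than $\tau^{-1/2}$. A *desert* is a word of length $W$ with a period at most $\mu$. Notice that a desert contains no symbol $\#_i$.

### A. Following the Input

The *greedy pointer* $g$ for an infinite word $\mathbf u$ starts at $0$ and increases by one whenever the channel outputs $u_{g+1}$. It depends only on the output. Let $i$ be the number of copies made so far, and call $D=g-i$ the *lead*.

If the input is also $\mathbf u$, then $D\ge0$. An insertion raises $D$ by at most one. Copying $u_{i+1}$ preserves $D$ if $u_{i+1}=u_{i+1+D}$, and otherwise lowers it by one.

**Lemma 10.** *Let $\mathbf u$ be a word of length at most $n$ containing no desert, continued by $\#_1\#_2\cdots$. Except with negligible probability, the lead is at most $\mu$ as long as $i\le n$.*

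*Proof.* Put $\mu_0=\mu/\ell^2$. We divide each excursion of the lead away from zero into epochs. Suppose that an epoch starts after $i_0$ copies, with lead $1\le D<\mu/2$. Let $e\ge i_0+D$ be maximal such that $\mathbf v=\mathbf u_{[i_0+1,e]}$ has period $D$. Then $|\mathbf v|<W$.

**Case 1:** The word $\mathbf v$ is a power of a symbol $b$, so that $u_{e+1}\ne b$. The epoch ends with *failure* at its $\mu_0$th insertion, or at an insertion made when $i\ge e-\mu$. If $u_e$ is copied first, it ends with *success*.

The probability of failure is $O(\delta W/\mu_0+\delta\mu)=o(1)$, and the lead never exceeds $D+\mu_0\le\mu$. In a successful epoch, $g\le e$ holds at the start and just after every insertion. After the last insertion only symbols $b$ are output, so $g$ does not pass $e$. The final lead is therefore zero.

**Case 2:** The word $\mathbf v$ is not constant. The epoch ends with failure at an insertion made when $i\ge e-2\mu$, or made fewer than $\mu$ copies after the previous insertion of the epoch. If the lead drops to $D-1$ first, it ends with success.

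Suppose that an insertion raises the lead to $D+1$ without ending the epoch. The following copies compare $u_{i+r}$ with $u_{i+r+D+1}=u_{i+r+1}$ for $r=1,\dots,D$. Since $D+1$ consecutive symbols of $\mathbf v$ cannot all be equal, the lead returns to $D$ within $D$ copies, unless the epoch fails. At lead $D$, copies have no effect until $u_{e-D+1}$ is copied, and this copy gives success. Hence the epoch contains at most $W$ copies, the lead never exceeds $D+2$, and the probability of failure is $O(\delta\mu+\delta^2W\mu)=o(1)$.

Give the lead $0$ potential $0$, and a lead $D\ge1$ potential $\exp(D/\mu_0)$. In both cases, the expected potential does not increase over an epoch. By the maximal inequality for supermartingales, an excursion contains an epoch ending with lead at least $\mu/2$ with probability at most $\exp(1-\ell^2/2)$. The expected number of excursions is $O(\tau)$, and the claim follows. ∎

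**Lemma 11.** *Let $\mathbf z\ne\mathbf z'$ be suffixes of the continued words $\mathbf x,\mathbf x'$, and let $\mathbf u$ be their longest common prefix. Suppose that*

1. *$\mathbf u$ contains no desert, or*
2. *the leftmost desert of $\mathbf u$ has least period $p\ge2$, and this period continues to the end of $\mathbf u$.*

*Then some test has advantage at least $1/(4R)$ for the inputs $\mathbf z$ and $\mathbf z'$.*

*Proof.* Let $h=|\mathbf u|$. If $h\le5R$, protect the first $h+1$ steps, inspect $y_{h+1}$, and apply Lemma 7. Assume that $h>5R$.

We first find a stopping rule, depending only on the output, such that the number $I$ of copies made before stopping satisfies
$$h-4R\le I\le h-3R\tag{4}$$
except with negligible probability. This event does not depend on the input beyond $\mathbf u$, so we may continue $\mathbf u$ as we please. In case 1), Lemma 10 shows that we can stop when $g=h-3R$.

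In case 2), continue $\mathbf u$ with period $p$, and let $h_0$ be the number of symbols preceding its leftmost desert. By Lemma 10 for $\mathbf u_{[1,h_0+W-1]}$, we may assume that the lead after $h_0$ copies is at most $\mu$. The pointer is monotone in its starting value, and two pointers in the periodic part that differ by a multiple of $p$ move in parallel. Replacing this lead by zero therefore changes all later leads by at most $2\mu=o(R)$. We analyse the modified process.

Group its insertions into *clusters*, joining consecutive insertions if fewer than $30p$ copies separate them. A cluster with more than 30 insertions starts within the first $n$ copies with probability $O(\tau(\delta\mu)^{30})$, which is negligible. Assume that there is none.

Copies preserve a lead divisible by $p$, while any other lead drops within $p$ copies. Thus each cluster starts at a lead divisible by $p$, and the lead settles at such a value before the next cluster. The resulting gain depends only on the cluster. It is a non-negative multiple of $p$ and is at most the size of the cluster.

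Let $Y_j$ be this gain if a cluster of size at most 30 starts in the gap before $u_j$, and let $Y_j=0$ otherwise. The lead after $i$ copies is within 30 of $\sum_{j\le i}Y_j$. If $p>30$, all $Y_j$ vanish. Otherwise, $Y_j$ depends on $O(1)$ neighbouring gaps, and $\mathbb P(Y_j\ne0)=O(\delta^2)$ because $p\ge2$.

Split the sum into $O(1)$ sums of independent terms and apply Bernstein's inequality, using $n\delta^2\le R^2/\ell^4$. For each $i\in[h_0,h]$, the original lead is within $R/4$ of the non-decreasing function $\kappa(i)=\sum_{j\le i}\mathbb EY_j$, except with negligible probability. Using this for $i=h-4R$ and $i=h-3R$, we obtain (4) by stopping when $g=\lceil h-7R/2+\kappa(h-4R)\rceil$.

Now consider the subwords of length $2R+1$ ending at position $h+1$ in $\mathbf z$ and $\mathbf z'$. By Observation 8, one of them has no period at most $R$. Call it $\mathbf w$, and assume by symmetry that it belongs to $\mathbf z$. No occurrence of $\mathbf w$ in $\mathbf z$ ends in $[h+1-R,h]$. Hence no occurrence in $\mathbf z'$ ends in $[h+1-R,h+1]$.

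Each value of $I$ in (4) has the same probability for both inputs. Let $i^*$ be the most likely one. Protect the $5R$ steps after stopping, and accept if an occurrence of $\mathbf w$ ends in $[3R+1,h+1-i^*]$ in the remaining output. Under (4), the input $\mathbf z$ is accepted whenever $I\ge i^*$, whereas $\mathbf z'$ is accepted only if $I>i^*$. The advantage is at least $(1-o(1))/(R+1)$. Since $\delta R=o(1)$, Lemma 7 applied to the remaining output completes the proof. ∎

### B. Crossing a Desert

In a long run, the lead can become large, and many insertions can imitate the end of the run. The next lemma cancels these imitations in expectation. It also excludes later parts of the input that resemble the end of the desert.

**Lemma 12.** *Let $e\le e'$. Suppose that $\mathbf x_{[e-W,e-1]}$ is a desert with least period $p$, that $\mathbf x'_{[e-W/2,e'-1]}$ has period $p$, and that $x_e\ne x_{e-p}$ and $x'_{e'}\ne x'_{e'-p}$. Some test has advantage at least $1/(\mu R)$ for $\mathbf x,\mathbf x'$ in each of the following cases:*

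- *(a) $x_e\ne x'_{e'}$;*
- *(b) $e'-e>\tau^{1/4}$;*
- *(c) the suffixes $\mathbf x_{>e}$ and $\mathbf x'_{>e'}$ satisfy the assumptions of Lemma 11.*

*Proof.* Let $\mathbf w=\mathbf x_{[e-L+1,e]}$. It does not have period $p$, and its least period is at least $L/2$ by Observation 8.

Consider the occurrences of $\mathbf w$ ending in $[e-2V,e+2V]$. They end at positions $e+r$ in $\mathbf x$, and at positions $e'+r$ in $\mathbf x'$, with $r\ge0$. Let $\mathcal D$ be the set of positive values $r$ arising from either word. Then $\mathcal D\subseteq[1,2V]$ and $|\mathcal D|=O(V/L)$, so $|\mathcal D|\le\mu$. Put
$$C=[-L+1,0]\cup\bigcup_{r\in\mathcal D}[-r-2\mu,-r],\qquad c=|C|,\qquad J=\{j:|(1-\delta)j-e|\le V\}.$$
By (3), $\delta c=o(1)$.

**Step 1: Recognizing the end of the desert.** For $j\in J$, protect the steps $j+C$, and let $I_j$ be the number of copies in the first $j$ steps. Let $E_j$ be the event that $\mathbf w$ ends at position $j$ of $\mathbf y$ and that $\mathbf y_{[j-r-2\mu,j-r]}$ has period $p$ for every $r\in\mathcal D$. Except with probability $\exp(-\Omega(\ell^2))$, we have $|I_j-e|\le2V$, and the last $2V$ steps up to $j$ contain at most $\mu$ insertions. Assume this.

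Let the input be $\mathbf x$. If $I_j=e$, all the windows checked for periodicity are subwords of the desert, so $E_j$ holds. Conversely, if $E_j$ holds and $I_j\ne e$, then $I_j=e+r$ for some $r\in\mathcal D$. The window belonging to $r$ equals $\mathbf x_{[e+i-2\mu,e+i]}$ for some $i\in[0,\mu]$. It contains $x_{e-p}$ and $x_e$, which contradicts its periodicity. Thus $E_j$ is equivalent to $I_j=e$.

Let $\iota=1$ if $\mathbf w$ ends at $e'$ in $\mathbf x'$, and $\iota=0$ otherwise. For the input $\mathbf x'$, the same argument shows that $E_j$ holds exactly when $\iota=1$ and $I_j=e'$.

**Step 2: Summing over $j$.** The variable $I_j-c$ is binomial with parameters $j-c$ and $1-\delta$. Hence $(1-\delta)\mathbb P(I_j=e)=\mathbb P(H_e=j)$, where $H_e-e$ is a sum of $e-c+1$ independent geometric variables of mean $\delta/(1-\delta)$. We have $H_e\in J$ except with negligible probability. Moreover, the corresponding variable $H_{e'}$ stochastically dominates $H_e+e'-e$.

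For a test $F$ and $j^*\in J$, consider
$$(1-\delta)\sum_{j\in J,\ j\le j^*}\mathbb E^{j+C}\big[1_{E_j}F(\mathbf y_{>j})\big].\tag{5}$$
By Step 1, its values for $\mathbf x$ and $\mathbf x'$ are, up to negligible errors,
$$\mathbb P(H_e\le j^*)\,\mathbb E_{\mathbf x_{>e}}F\qquad\text{and}\qquad \iota\,\mathbb P(H_{e'}\le j^*)\,\mathbb E_{\mathbf x'_{>e'}}F,\tag{6}$$
where the subscripts indicate the input.

**Step 3: Removing the protection.** Lemma 7 writes (5) as $\mathbb E\Phi(\mathbf y)$ in the ordinary channel, with the same function $\Phi$ for both inputs. We claim that
$$|\Phi(\mathbf y)|=O(\mu/\ell^2)\quad\text{for every }\mathbf y.\tag{7}$$
Let $S$ contain each element of $C$ independently with probability $\delta/(1+\delta)$. Let $\nu(S)$ count the $j\in J$ for which $\mathbf w$ can end at position $j$ of $\mathbf y^{j+S}$. Then $|\Phi(\mathbf y)|\le2\,\mathbb E_S\nu(S)$.

Index $\mathbf w$ by $[-L+1,0]$. If $S$ misses a subword $\mathbf v$ of $\mathbf w$, each $j$ counted by $\nu(S)$ gives an occurrence of $\mathbf v$ in $\mathbf y$ at a fixed offset from $j$. Thus $\nu(S)=O(V/p')$, where $p'$ is the least period of $\mathbf v$.

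Let $r$ be the length of the longest suffix of $\mathbf w$ missed by $S$. Each value $r<L$ has probability at most $\delta$. If $r\ge2p$, this suffix has least period at least $r/2$. If $r<2p$, we use instead a subword of $\mathbf w$ of length $2p$ that avoids the last symbol and is missed by $S$. It has least period $p$, and it exists except with the negligible probability $(2\mu\delta)^{\lfloor (L-1)/(2\mu)\rfloor}$. Therefore
$$\mathbb E_S\nu(S)=O\Big(\frac VL+\sum_{r=2p}^{L-1}\frac{\delta V}r+2p\delta\cdot\frac Vp\Big)=O(\gamma\ell^2),$$
which proves (7).

**Step 4: The three cases.** By (7), it suffices to make the values in (6) differ by at least $1/(5R)$, and then to rescale $\Phi$ to a test.

If $\iota=0$, take $F=1$ and $j^*=\max J$. This covers (a).

In case (b), take $F=1$. The difference is at least $\mathbb P(j^*-\tau^{1/4}<H_e\le j^*)$. For some $j^*\in J$, this is $\Omega(\tau^{1/4}/V)$, which exceeds $1/R$.

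In case (c), we may now assume that $\iota=1$ and $e'-e\le\tau^{1/4}$. Take $j^*=\max J$ and the test $F$ of Lemma 11. Both probabilities in (6) differ negligibly from one, and the claim follows. ∎

**Theorem 13.** *If $\mathbf x,\mathbf x'\in\mathbb Z_q^n$ are not similar, then a test from Lemma 11 or Lemma 12 has advantage at least $1/(\mu R)$ for them.*

*Proof.* Assume that Lemma 11 does not apply to $\mathbf x,\mathbf x'$ themselves, and that no case of Lemma 12 occurs for either order of the words. We show that the words are similar.

Call $(e,e')$ *matched* if $\mathbf x_{[1,e]}$ and $\mathbf x'_{[1,e']}$ are similar and Lemma 11 does not apply to $\mathbf x_{>e},\mathbf x'_{>e'}$. The pair $(0,0)$ is matched. Take a matched pair with $e\le n+1$ maximal. If $\mathbf x_{>e}=\mathbf x'_{>e'}$, we are done.

Otherwise, the longest common prefix $\mathbf u$ of these suffixes contains a desert. Let $p$ be the least period of its leftmost desert. Let $f,f'\le n+1$ be the first positions after this desert at which the period breaks in $\mathbf x$ and $\mathbf x'$. Since $|e-e'|\le\tau^{1/4}\le W/2$, the assumptions of Lemma 12 hold for $f,f'$, with the words exchanged if $f>f'$. Hence $x_f=x'_{f'}$ and $|f-f'|\le\tau^{1/4}$, and Lemma 11 does not apply to $\mathbf x_{>f},\mathbf x'_{>f'}$.

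If $f-e=f'-e'$, then $\mathbf x_{[e+1,f]}=\mathbf x'_{[e'+1,f']}$. If not, $\mathbf u$ ends where the shorter periodic stretch ends. Since condition 2) of Lemma 11 fails, we have $p=1$. The two segments then differ only in the length of one run, which is at least $W$ in both. In either case $(f,f')$ is matched, contradicting the maximality of $e$. ∎

## IV. Analysis of Similar Word Pairs

Let $\mathbf x\ne\mathbf x'$ be similar words in $\mathbb Z_q^n$. A run is *long* if its length is at least $4V$. This does not depend on which of the two words we use. Consider a long run of a symbol $b$, and let $e,e'$ be the positions immediately after it in the two words. Its shift is $s=e'-e$. Its end is *simple* if $\mathbf x_{[e+1,e+4V]}=b^{4V}$.

If $s\ne0$, some later run has different lengths in the two words. Consequently $e+5V\le n$, $e'+5V\le n$, and
$$\mathbf x_{[e-4V,e+5V]}=\mathbf x'_{[e'-4V,e'+5V]}.\tag{8}$$

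### A. Lower Bounds on the Distance

We first show that insertions cannot hide an end which is not simple.

**Lemma 14.** *If some long run has non-zero shift and an end that is not simple, then $d(\mathbf x,\mathbf x')\ge(1-o(1))\sqrt{2/\pi}/(2\sigma)$.*

*Proof.* By symmetry, let $s>0$. Some symbol $\alpha$ occurs at least $s/q$ more times in $\mathbf x'_{[1,e'-1]}$ than in $\mathbf x_{[1,e-1]}$. Some symbol $\beta$ occurs at least $s/q$ fewer times in $\mathbf x'_{[e',n]}$ than in $\mathbf x_{[e,n]}$. For a position $j$ of the trace, let $Z_j$ be the number of symbols $\alpha$ before $j$ minus the number of symbols $\beta$ from $j$ to the end of the trace. Put $r=2\lceil s/q\rceil$.

Let $G\le4V$ be the least positive integer with $x_{e+G}\ne b$. Call $j$ a *candidate* if $y_j\ne b$ and $y_{j'}\ne b$ for some $j'\in[j+G,j+G+\mu]$. Choose an integer $j_0$ uniformly subject to $e-3V\le(1-\delta)j_0\le e-2V$, and let $\hat\jmath$ be the first candidate from $j_0$ onwards. The test accepts if $Z_{\hat\jmath}\le z$, for a threshold $z$ chosen below.

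Let $H$ be the position of the copy of $x_e$, and call the output produced from (8) the *block*. Except with negligible probability, $H$ is a candidate and $j_0$ lies in the block before $H$. The same holds for $\mathbf x'$.

A candidate in the block before $H$ is called *false*. It must be an insertion. Either its partner $j'$ is also an insertion, or the candidate lies in $[H-G-\mu,H-G]\cup[H-\mu,H-1]$. The expected number of false candidates is therefore $O(\delta^2V\mu+\delta\mu)=O(\tau^{-\epsilon})$. In particular, $\hat\jmath=H$ with probability $1-o(1)$.

Couple the two outputs so that their blocks are equal. The word $\mathbf x'$ has $s$ extra gaps before the block, and $\mathbf x$ has $s$ extra gaps after it. Fill the extra gaps independently, and the remaining gaps identically. The block is then displaced by a random amount $S$ that is independent of $\mathbf y$ and satisfies $\mathbb ES\le2s$. At corresponding positions of the block, the value of $Z$ for $\mathbf x'$ exceeds that for $\mathbf x$ by at least $r$.

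Apart from a negligible event, the two searches select corresponding positions unless a false candidate of $\mathbf y$ lies in $[j_0-S,j_0-1]$. By the random choice of $j_0$, this has probability $O(\tau^{-\epsilon}s/V)=o(r/\sigma)$. Thus the advantage is at least
$$\mathbb P(z-r<Z_{\hat\jmath}\le z)-o(r/\sigma).$$

Up to a constant, $Z_H$ is a signed sum of $n+1$ independent geometric variables of mean $\delta/(q(1-\delta))$. By Lyapunov's theorem, it is asymptotically normal with standard deviation $(2+o(1))\sigma$, and $Z_{\hat\jmath}$ has the same normal limit. Since $r=o(\sigma)$, some interval of length $r$ near the mean has probability at least $(1-o(1))r/(2\sigma\sqrt{2\pi})$. The claim follows from $r\ge2$. ∎

**Lemma 15.** *If every long run with non-zero shift has a simple end, then $d(\mathbf x,\mathbf x')\ge(1-o(1))\Psi(\lambda)/(2\sigma)$.*

*Proof.* Link each long run having a simple end to the next long run. The runs of a maximal chain use the same symbol, and the shift is zero both before and after the chain. Hence every symbol occurs equally often in $\mathbf x$ and $\mathbf x'$.

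Take the first run whose lengths differ, assume that $s>0$, and put $a=x_e$. Compared with $\mathbf x$, the word $\mathbf x'$ has $s$ more symbols $b$ before this $a$ and $s$ fewer after it.

Suppose that the trace contains $T$ symbols $b$. They cut it into $T+1$ *slots*. Give the label $g-\lceil T/2\rceil$ to the slot with $g$ symbols $b$ on its left. Let $Z$ be the number of symbols $b$ before the copy of $x_e$ minus their number after it in the trace. This copy lies in the slot $\Gamma=\lfloor Z/2\rfloor$. Let $P$ and $P'$ be the laws of $\Gamma$ for the two inputs, and put $u_0=\mathbb EZ/2$ for the input $\mathbf x$.

The number of symbols $b$ inserted in one gap has characteristic function $\chi(\xi)=(1+\theta(1-\exp(\mathrm i\xi)))^{-1}$, where $\theta=\delta/(q(1-\delta))$. On $[-\pi,\pi]$, the characteristic function of $Z$ therefore has modulus $|\chi(\xi)|^{n+1}\le\exp(-\Omega(\sigma^2\xi^2))$. Also, $(Z-2u_0)/(2\sigma)$ is asymptotically standard normal. Passing to $\mathbf x'$ multiplies the characteristic function by the unimodular factor
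$$\big(\exp(2\mathrm i\xi)\,\chi(\xi)/\overline{\chi(\xi)}\big)^s=\exp\big(\mathrm is\xi(2+O(\delta))\big).$$
Since $s=o(\sigma)$, Fourier inversion and dominated convergence show that the two probabilities of $Z=z$ differ by
$$\frac{s}{2\sigma^2}\Big(\varphi'\Big(\frac{z-2u_0}{2\sigma}\Big)+o(1)\Big),$$
uniformly in $z$. Adding the terms for $z=2u$ and $z=2u+1$ gives
$$P(u)-P'(u)=s\sigma^{-2}\big(\varphi'((u-u_0)/\sigma)+o(1)\big).\tag{9}$$
Choose $K\to\infty$ so slowly that $K\le\ell$ and the uniform error $o(1)$ in (9) is at most $\exp(-K)$. Let $\mathcal U=\{u:|u-u_0|\le K\sigma\}$.

We observe the number $\eta_u$ of symbols $a$ in each slot $u\in\mathcal U$. Condition on the sequence of copies and inserted symbols $b$, which determines $T$ and $\Gamma$. The numbers of symbols $a$ inserted between consecutive members of this sequence are independent and geometric with mean $\rho$.

For both inputs, $|\Gamma-u_0|\le V$ except with negligible probability. As the end is simple, the slots in $\mathcal U$ then contain no copied symbol other than $x_e$. The counts in these slots are geometric, except that the count in the slot $\Gamma$ is one plus a sum of two independent geometric variables. The probability that this count equals $j$ is $j/\rho$ times the corresponding geometric probability.

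Up to a negligible error in total variation, the observation thus has density
$$1+\sum_{u\in\mathcal U}P(u)(\eta_u/\rho-1)\tag{10}$$
with respect to independent geometric variables, and likewise with $P'$ for $\mathbf x'$. Comparing these densities gives a test of advantage $\frac12\|(P-P')1_{\mathcal U}\|_*-O(\tau^{-3})$. By (9) and Lemma 6(b), this is $(1+o(1))s\Psi(\lambda)/(2\sigma)$. ∎

### B. Extremal Word Pairs

The bound of Lemma 15 is asymptotically attained by $\mathbf a,\mathbf a'$. For Section V, we also estimate the squared Hellinger distance $\mathcal H^2=\sum_{\mathbf y}(\sqrt{\mathbb P_{\mathbf a}(\mathbf y)}-\sqrt{\mathbb P_{\mathbf a'}(\mathbf y)})^2$ between their traces.

**Lemma 16.** *We have $d(\mathbf a,\mathbf a')\sim\Psi(\lambda)/(2\sigma)$ and $\mathcal H^2=O(1/(\gamma\tau))$.*

*Proof.* Let the trace contain $T=n-1+B$ zeros, and let $\eta_g$ count its ones with exactly $g$ zeros on their left. The multiplicity of the trace as an output of $\mathbf a$ is $\sum_g\eta_g\binom gk\binom{T-g}{k'}$, and there is an analogous formula for $\mathbf a'$. The likelihood ratio depends only on $T$ and $(\eta_g)$, so both distances can be computed from these statistics.

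The law of $T$ is the same for both inputs. Given $T$, the argument for (10) shows that $(\eta_g)$ has density exactly $\sum_gP(g)\eta_g/\rho$ or $\sum_gP'(g)\eta_g/\rho$, where
$$P(g)=\frac{\binom gk\binom{T-g}{k'}}{\binom{T+1}n},\qquad P'(g)=\frac{\binom g{k+1}\binom{T-g}{k'-1}}{\binom{T+1}n}.$$
Hence $d(\mathbf a,\mathbf a')=\frac12\mathbb E_T\|P-P'\|_*$.

Write $g=k+B/2+v$. By Bernstein's and Markov's inequalities, outside a set of values $T$ of negligible probability we have $B\sim4\sigma^2$, and both $P$ and $P'$ give negligible mass to $|v|>V$. Fix such a $T$ and discard this mass. We have
$$\frac{P(g+1)}{P(g)}=\frac{B/2-v}{B/2+v+1}\cdot\frac{k+B/2+v+1}{k'+B/2-v},\qquad \frac{P(g)}{P'(g)}=\frac{B/2-v+1}{B/2+v}\cdot\frac{k+1}{k'}.$$
For $|v|\le V$, both ratios have logarithm $-(1+o(1))v/\sigma^2+O(\sigma^{-2})$. The first ratio gives
$$P(g)=\sigma^{-1}\varphi(v/\sigma)\exp\big(o(1+v^2/\sigma^2)\big).$$
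The second then shows that $P-P'$ satisfies the assumptions of Lemma 6(b). This proves the first claim.

Let $f,f'$ be the two densities after discarding the negligible mass. Since $(f-f')^2/(f+f')$ is subadditive in $(f,f')$ and dominates $(\sqrt f-\sqrt{f'})^2$, it suffices to bound its expectation. By the Cauchy–Schwarz inequality, it is at most
$$Q=\sum_{|v|\le V}\frac{(P(g)-P'(g))^2}{P(g)+P'(g)}\cdot\frac{\eta_g}\rho,\qquad\text{and}\qquad \mathbb EQ=O(\sigma^{-2}).$$
This is enough if $\lambda\le1$.

Let $\lambda>1$. The event $f+f'\ge1$ contributes at most $\mathbb E(f-f')^2=O(1/(\lambda\sigma^2))$. By Chebyshev's inequality, the event $f+f'<1$ has probability $O(1/\lambda)$. Its indicator is decreasing in the independent variables $\eta_g$, while $Q$ is increasing. Such functions are non-positively correlated by Harris's inequality [18], so this event also contributes $O(1/(\lambda\sigma^2))$. ∎

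*Proof of Theorem 5.* Pairs that are not similar have distance $\Omega(\tau^{-1/2+\epsilon})$ by Theorem 13 and (3). Since $\Psi<\sqrt{2/\pi}$, Lemmas 14 and 15 show that distinct similar words have distance at least $(1-o(1))\Psi(\lambda)/(2\sigma)$. Lemma 16 gives the matching upper bound. ∎

The proof also restricts the pairs that are exactly extremal.

**Corollary 17.** *Fix $q$ and $\epsilon,c>0$, and let $t\le n^{3/4-\epsilon}$ be sufficiently large. The words of every extremal pair have the same sequence of run symbols, and corresponding runs have equal lengths unless both lengths are at least $\sqrt t\ln t$. If also $t\ge cn^{2/3}$, every symbol occurs equally often in the two words.*

*Proof.* Use the rate $\delta_+$. By (2) and Theorem 3, an extremal pair has $d\le(1+o(1))\Psi(\lambda)/(2\sigma)$, so it is similar by Theorem 13. If $t\ge cn^{2/3}$, then $\Psi(\lambda)$ is bounded away from $\sqrt{2/\pi}$ by Lemma 6(a). Hence Lemma 14 cannot apply, and the first paragraph of the proof of Lemma 15 gives the last claim. ∎

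For odd $n$, the pairs $a^{r+1}b^r,\ a^rb^{r+1}$ are the only extremal ones when $t=1$ [4]. By Corollary 17, they are not extremal for large $t$ with $cn^{2/3}\le t\le n^{3/4-\epsilon}$.

## V. Trace Reconstruction

*Proof of Theorem 4.* We have $N_0=\gamma\tau$. The total variation distance between $N$ independent traces of $\mathbf a$ and of $\mathbf a'$ is at most $\sqrt N\,\mathcal H$. Thus Lemma 16 gives both lower bounds. By Theorem 5, every pair has a test of advantage $\Omega(N_0^{-1/2})$, and averaging this test over $O(N_0)$ traces distinguishes the pair.

For reconstruction, we compare words in pairs, as in [10]. For each pair, fix the test constructed above, averaged over its internal randomness. Say that $\mathbf x$ *beats* $\mathbf x'$ if the empirical mean of this test is strictly closer to its expectation for $\mathbf x$ than to its expectation for $\mathbf x'$. Output a word that beats all others.

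Let $\mathbf x$ be the transmitted word. Only few different tests occur in its comparisons. The tests of Lemmas 14 and 15 are specified by $O(1)$ integers of size $O(n)$. Hence there are $n^{O(1)}$ of them, each used with advantage $\Omega(N_0^{-1/2})$.

A test of Lemma 11 is specified by a subword $\mathbf u$ of $\mathbf x$ and $O(1)$ such integers. A test of Lemma 12 needs in addition $e$, $j^*$, $p$, $\mathcal D$ and $\mathbf w$. Here $|\mathcal D|\le\mu$, and $\mathbf w$ is determined by $p+1\le\mu+1$ symbols. These lemmas therefore contribute $n^{O(\mu)}$ tests, each used with advantage at least $1/(\mu R)$.

By Hoeffding's inequality and the union bound, $\mathbf x$ beats all other words with probability at least $2/3$ after
$$O\big(N_0\log n+\mu(\mu R)^2\log n\big)$$
traces. By (3), this is $O(N_0\log n)$. ∎

## VI. Conclusion

We have determined $M_q(n,t)-N_q^m(n,t)$ asymptotically for fixed $q$, $t\to\infty$ and $t\le n^{3/4-\epsilon}$. The weight-one pairs observed in [4] are asymptotically extremal throughout this range, and the answer undergoes a phase transition at $t\asymp n^{2/3}$. The same tests give the sample complexity of trace reconstruction up to a logarithmic factor. We make no claim about running time.

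The exponent $3/4$ comes from our method, through conditions such as $\delta\mu^2=o(1)$. We do not know how far the formula of Theorem 3 extends. It also remains open whether $\mathbf a,\mathbf a'$ are exactly extremal above the threshold, and what the corresponding threshold is for deletions.

## Appendix

*Proof of Lemma 6.* The triangle and Cauchy–Schwarz inequalities give
$$\|c\|_*\le2\min(\|c\|_1,\rho^{-1/2}\|c\|_2).$$
By dominated convergence, replacing $f_\tau$ by $\varphi'$ therefore changes $\|c\|_*$ by $o(\min(1,\lambda^{-1/2})/\sigma)$. After this replacement, $\|c\|_*=\mathbb E|Y|/(\rho\sigma^2)$, where
$$Y=\sum_u\varphi'\Big(\frac{u-u_0}\sigma\Big)(\eta_u-\rho).$$
We compare $Y$ with $Y_\lambda=\sum_{\xi\in\Pi_\lambda}\varphi'(\xi)$. Both variables are centred, since $\int\varphi'=0$. Both have variance asymptotic to $\lambda\int(\varphi')^2=\lambda/(4\sqrt\pi)$. Passing to a subsequence, we may assume that $\lambda\to\lambda_0$, where $0\le\lambda_0\le\infty$.

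**Case 1:** $\lambda_0=\infty$. Every cumulant of fixed order of either variable is $O(\lambda)$. After division by $\sqrt\lambda$, both variables are therefore asymptotically normal and have bounded second moments. Hence
$$\mathbb E|Y|\sim\mathbb E|Y_\lambda|\sim\sqrt{\frac2\pi}\sqrt{\frac\lambda{4\sqrt\pi}}=\pi^{-3/4}\sqrt{\lambda/2}.$$

**Case 2:** $0<\lambda_0<\infty$. At each real $\zeta$, both characteristic functions converge to
$$\exp\Big(\lambda_0\int\big(\exp(\mathrm i\zeta\varphi'(\xi))-1\big)\,d\xi\Big).$$
The second moments are bounded, so $\mathbb E|Y|$ and $\mathbb E|Y_\lambda|$ both tend to $\mathbb E|Y_{\lambda_0}|>0$. This also proves that $\Psi$ is continuous.

**Case 3:** $\lambda_0=0$. The centring term of $Y$ is $o(\lambda)$, because $\int\varphi'=0$. Regard $\eta_u$ as a number of points at $(u-u_0)/\sigma$. For both variables, the triangle inequality bounds the mean absolute value by $(1+o(1))\lambda\int|\varphi'|$.

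For the reverse bound, fix $K$. The points with $|\xi|>K$ contribute at most $(1+o(1))\lambda\int_{|\xi|>K}|\varphi'|$ in mean absolute value. The sum over the other points has mean absolute value at least $(1-o(1))\lambda\int_{|\xi|\le K}|\varphi'|$, as is seen from the event that there is exactly one such point. Letting $K\to\infty$, we obtain
$$\mathbb E|Y|\sim\mathbb E|Y_\lambda|\sim\lambda\int|\varphi'|=\lambda\sqrt{2/\pi}.$$

The three cases give the limits in (a), and hence $\Psi(\lambda)\asymp\min(1,\lambda^{-1/2})$. The initial replacement is thus harmless, and (b) follows from $\rho\sigma\sim\lambda$. Finally, the sum $Y_\lambda$ almost surely has terms of both signs. The triangle inequality is therefore strict, which gives $\Psi(\lambda)<\sqrt{2/\pi}$. ∎
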